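# Spin systems with diagonal Hamiltonian and collective dissipative channels: from entangled pairs to Laughlin states

Claude

*Autonomous unpublished manuscript*

**Abstract.** Uncoupled oscillators with a single linear dissipative channel can be entangled only in pairs in a pure Gaussian steady state. We study the corresponding problem for spins. The Hamiltonian contains no interactions, and each of the $K$ coupling operators is affine in the spin components. For any finite number of spins, any spin lengths and any $K$, we give a necessary and sufficient condition for a pure state to be the globally attractive steady state. For qubits with one or two channels, we list all such states. One channel gives only products of one- and two-qubit states. A second channel adds exactly one family of factors: the lattice Laughlin states of $q$ bosons on $2q+1$ sites, for every $q\ge1$. Two channels and one spectator qubit also generate the lattice Moore–Read and Read–Rezayi states on any odd number $n\ge3$ of higher spins. The systems are explicit and time independent. We do not estimate their convergence time.

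**Keywords:** Reservoir engineering, Pure steady state, Diagonal Hamiltonian, Collective dissipation, Laughlin state, Read–Rezayi state.

## 1. Introduction

Reservoir engineering prepares a quantum state by making it the unique steady state of an open system. Every pure state of a finite-dimensional system can be prepared in this way if arbitrary Hamiltonians and coupling operators are available [1, 2]. Every pure Gaussian state can likewise be prepared by a linear quantum system [3]. The required couplings are usually hard to build, so the central question is what can be achieved with simple ones.

Ma, Petersen and Woolley [4] answered this question for uncoupled oscillators that share one dissipative channel. They showed that the pure Gaussian states obtained are products of one- and two-mode states. Their argument also shows that $K$ channels confine the entanglement to groups of at most $2K$ modes; see Remark 2. Thus a fixed number of channels cannot replace interactions in the exact generation of large entangled Gaussian states.

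The same constraints are natural for atoms or atomic ensembles that couple to a few lossy cavity modes. Here the known many-body constructions use interactions. The multipartite states of Stannigel et al. [5], Pichler et al. [6] and Chu et al. [7] combine collective decay with a chiral exchange Hamiltonian. Doucet et al. [8] generate W states with transverse linear dissipation and three-qubit Hamiltonian terms. Dissipative schemes for Laughlin states, such as [9, 10], start from an interacting lattice Hamiltonian. To our knowledge, the pure states that can be generated without interactions have not been characterized.

In this paper, we give this characterization for coupling operators that are affine in the spin components. Theorem 1 covers all spin lengths and all numbers of channels, and its proof constructs a generating system. For qubits and one channel, it gives the analogue of the pairing theorem of [4]. For two channels, there is no longer any bound on the size of an entangled group. The new factors that appear are exactly the lattice Laughlin states [11, 12] with $q$ excitations on $2q+1$ qubits, up to local unitaries (Theorem 3). Such a factor must be accompanied by at least one further qubit, which may end in its ground state. For higher spins, the same two-channel construction generates the lattice Moore–Read and Read–Rezayi states [13, 14] on an odd number of sites (Theorem 2).

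The linear equations that arise are known in algebraic geometry, where their solutions form Cox–Nagata rings. For two channels, the dimension count that we need is contained, in that language, in the work of Castravet and Tevelev [15] and Sturmfels and Xu [16]. We give a direct proof, whose last step is the clustering argument of Read and Rezayi [13]. Our contribution is the dynamical characterization and its consequences for state generation.

Section 2 recalls the conditions for convergence to a pure state, and Section 3 states the constraints. Section 4 proves the main results. Section 5 gives three examples, and Section 6 concludes.

*Notation.* The adjoint of $A$ is $A^\dagger$. State vectors are identified up to a nonzero factor. The joint kernel of a family of operators is the intersection of their kernels. We often use the following fact. If a linear space of operators is invariant under $[X,\cdot\,]$ and contains a sum of eigenvectors of this map with distinct eigenvalues, then it contains each summand. We say that $X$ *separates* the summands.

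## 2. Preliminaries

Consider $N$ spins of lengths $s_j\in\{\frac12,1,\frac32,\dots\}$, with
$$[S_j^z,S_j^\pm]=\pm S_j^\pm,\qquad [S_j^+,S_j^-]=2S_j^z .$$
The excitation numbers are $M_j=S_j^z+s_j$ and $M=\sum_jM_j$. The vacuum is the state with $M=0$, and $\mathcal F_m$ is the subspace with at most $m$ excitations. A *local rotation* rotates each spin independently. For qubits, these are all local unitaries, up to a phase.

A pure state is *prime* if it does not factorize over any division of its spins into two nonempty sets. Every pure state is a product of prime factors in a unique way.

The system obeys the master equation
$$\dot\rho=G\rho+\rho G^\dagger+\sum_{k=1}^K L_k\rho L_k^\dagger,\qquad G=-iH-\frac12\sum_{k=1}^K L_k^\dagger L_k. \tag{1}$$
It *generates* a unit vector $\psi$ if $\rho(t)\to|\psi\rangle\langle\psi|$ for every initial state.

We use two standard facts [2, 17]. States supported on a subspace remain supported there if and only if the subspace is invariant under $G$ and all $L_k$. Moreover, the support of a stationary state is such a subspace.

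In particular, a stationary pure state satisfies $L_k\psi=\lambda_k\psi$. The replacement
$$L_k\to L_k-\lambda_k,\qquad H\to H+\frac i2\sum_k(\bar\lambda_kL_k-\lambda_kL_k^\dagger) \tag{2}$$
does not change (1). After this replacement, $\psi$ is an eigenvector of $H$. Subtracting a constant from $H$, we may assume
$$H\psi=L_1\psi=\dots=L_K\psi=0. \tag{3}$$
A *trap* is a nonzero subspace of $\psi^\perp$ that is invariant under $G$ and all $L_k$. The next lemma is known [1, 2]; we include a short proof.

**Lemma 1.** Assume (3). The following are equivalent:

(i) the system generates $\psi$;

(ii) the stationary solutions of (1) form a one-dimensional space;

(iii) there is no trap.

*Proof.* Density matrices span all matrices, so (i) implies (ii). A trap supports a stationary state, so (ii) implies (iii).

By (3),
$$\frac d{dt}\langle\psi|\rho|\psi\rangle=\sum_k\langle\psi|L_k\rho L_k^\dagger|\psi\rangle\ge0 .$$
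If (i) fails, the time average of some trajectory is therefore a stationary state $\bar\rho\ne|\psi\rangle\langle\psi|$. The support $\mathcal S$ of $\bar\rho+|\psi\rangle\langle\psi|$ is invariant and has dimension at least two. The displayed identity gives $L_k\mathcal S\perp\psi$. Since also $G^\dagger\psi=0$, the space $\mathcal S\cap\psi^\perp$ is a trap. ∎

**Lemma 2.** Assume that (3) holds and that the system generates $\psi$. Then:

(P1) the joint kernel of $H,L_1,\dots,L_K$ is $\mathbb C\psi$;

(P2) every operator that commutes with $H$ and all $L_k,L_k^\dagger$ is a scalar.

*Proof.* Every unit vector in the joint kernel is stationary, which gives (P1). An operator as in (P2) has a conserved expectation. Its expectation in every state therefore equals its expectation in $\psi$. ∎

## 3. Constraints

An operator is *collective* if it has the form $c+\sum_j\mathbf c_j\cdot\mathbf S_j$, with $c\in\mathbb C$ and $\mathbf c_j\in\mathbb C^3$. We impose two constraints.

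① The Hamiltonian is collective. Equivalently, after a local rotation and up to a constant, $H=\sum_j\omega_jM_j$ with $\omega_j\in\mathbb R$.

② There are at most $K$ channels, where $K\ge1$, and each $L_k$ is collective.

For $K=1$, these are the constraints of [4] with spin components in place of quadratures. The spins do not interact, and each couples linearly to the common reservoirs. The replacement (2) preserves both constraints. It also shows that a constant term in $L_k$ is equivalent to a set of local drives.

The collective operators form a Lie algebra. For a collective operator $X$, let $\pi_j(X)$ be the traceless $2\times2$ matrix obtained from $\mathbf c_j\cdot\mathbf S_j$ by using spin-$\frac12$ matrices. Each $\pi_j$ is a homomorphism onto $\mathfrak{sl}_2(\mathbb C)$. A rotation of spin $j$ conjugates $\pi_j$ by an element of $SU(2)$.

## 4. Characterization

For a group of $n$ spins, a vector $w\in\mathbb C^n$ and an integer $m\ge0$, define
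$$S^-(w)=\sum_jw_jS_j^-,\qquad D(w)=M-m+S^-(w),\qquad T(w)=e^{S^-(w)} .$$
Then $D(w)=T(w)(M-m)T(w)^{-1}$, so $D(w)$ is diagonalizable with integer eigenvalues. We call $w$ *regular* if $|w_1|,\dots,|w_n|$ are nonzero and pairwise distinct.

**Definition 1.** A state $\phi$ of $n$ spins is *$K$-rigid* if, after a local rotation, the following holds. There are an integer $m\ge0$, a regular vector $w$ and a subspace $U\subseteq\mathbb C^n$ with $\dim(U+\mathbb Cw)\le K$ such that the solutions of
$$D(w)\xi=0,\qquad S^-(u)\xi=0\quad(u\in U) \tag{4}$$
are exactly the multiples of $\phi$. We call $(m,w,U)$ a *presentation* of $\phi$.

Equivalently, $T(w)^{-1}\phi$ is the only state with $m$ excitations that is annihilated by all $S^-(u)$, $u\in U$. If $w\in U$, then $T(w)^{-1}\phi=\phi$. The vacuum of one spin is 1-rigid, with presentation $(0,1,\{0\})$.

We begin with three technical results.

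**Lemma 3.** Let $w$ be regular, $D=D(w)$ and $T=T(w)$. Then $T^{-1}D^\dagger T=E+Z+F$, where
$$E=\sum_j\bar w_jS_j^+,\qquad Z=M-m+2\sum_j|w_j|^2S_j^z,\qquad F=-\sum_jw_j(1+|w_j|^2)S_j^- .$$
The operators $E$ and $F$ generate the full operator algebra of the $n$ spins, and so do $D$ and $D^\dagger$. In particular, $D$ and $D^\dagger$ have no common null vector.

*Proof.* The formula follows from
$$T^{-1}M_jT=M_j-w_jS_j^-,\qquad T^{-1}S_j^+T=S_j^++2w_jS_j^z-w_j^2S_j^- .$$
The commutator $[F,E]=2\sum_j|w_j|^2(1+|w_j|^2)S_j^z$ has distinct coefficients. It therefore separates the terms of $E$ and of $F$, which yields every $S_j^\pm$. Finally, $T^{-1}DT=M-m$ separates $E$, $Z$ and $F$. ∎

**Lemma 4.** Let $w$ be regular, $D=D(w)$ and $D\psi=0$. Let $\mathcal W\subseteq\psi^\perp$ be invariant under $D$ and $D^\dagger D$. If $D$ has a negative eigenvalue on $\mathcal W$, then $M\psi=m\psi$.

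*Proof.* The space $\mathcal V=T^{-1}\mathcal W$ is invariant under $M$ and $(E+Z+F)(M-m)$. The orthogonal projector $Q$ onto $\mathcal F_{m-1}$ is a polynomial in $M-m$ without constant term. Hence $Q(E+Z+F)Q$ preserves $\mathcal V$.

Now $M$ separates $QEQ$, $QZQ$ and $QFQ$. Since $[Z,S_j^\pm]=\pm(1+2|w_j|^2)S_j^\pm$, the operator $QZQ$ then separates the individual operators $QS_j^\pm Q$. So all of these preserve $\mathcal V$.

By assumption, $Q\mathcal V\ne0$. Repeated lowering shows that $\mathcal V$ contains the vacuum, and repeated raising gives $\mathcal V\supseteq\mathcal F_{m-1}$. Thus $\mathcal W\supseteq T\mathcal F_{m-1}=\mathcal F_{m-1}$, and $\psi\perp\mathcal F_{m-1}$. On the other hand, $\psi\in T\ker(M-m)\subseteq\mathcal F_m$. Hence $M\psi=m\psi$. ∎

**Lemma 5.** Let $\mathfrak a$ be a non-solvable Lie algebra of collective operators whose joint kernel is spanned by a prime state. Then the elements of $\mathfrak a$ have no constant term, and each $\pi_j:\mathfrak a\to\mathfrak{sl}_2(\mathbb C)$ is an isomorphism.

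*Proof.* Take a Levi decomposition of $\mathfrak a$. Let $\mathfrak s$ be one simple factor, and let $\mathfrak b$ be the sum of the radical and the other simple factors. Since $\mathfrak s=[\mathfrak s,\mathfrak s]$, its elements have no constant term. They act only on the nonempty set $B=\{j:\pi_j(\mathfrak s)\ne0\}$.

For $j\in B$, the map $\pi_j$ is an isomorphism on $\mathfrak s$. It maps the radical to a solvable ideal of $\mathfrak{sl}_2(\mathbb C)$, and the other simple factors into the centre. Hence $\pi_j(\mathfrak b)=0$.

The joint kernel is therefore the tensor product of a space on $B$ and a space on its complement. Since the state is prime, $B$ contains all spins. Then $\mathfrak b$ consists of scalars that annihilate the state, so $\mathfrak b=0$. ∎

We can now state the main result.

**Theorem 1.** Let $\psi$ be a pure state of $N$ spins with prime factors $\phi_1,\dots,\phi_p$.

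(i) If $p\ge2$, then $\psi$ can be generated under ① and ② if and only if every $\phi_b$ is $K$-rigid.

(ii) If $p=1$, then $\psi$ can be generated under ① and ② if and only if it is $K$-rigid with a presentation satisfying one of the following:

- (a) $\psi$ is not an eigenvector of $M$;
- (b) $U=\mathbb Cw$ and $m=\sum_js_j$;
- (c) $m=0$.

*Proof.* **Necessity.** Assume (3). A collective operator $X$ with $X\psi=0$ can be written as $\sum_bX^{(b)}$, where $X^{(b)}$ acts on the spins of $\phi_b$ and has zero mean in $\phi_b$. For normalized factors, $\|X\psi\|^2=\sum_b\|X^{(b)}\phi_b\|^2$, so $X^{(b)}\phi_b=0$.

Fix a factor $\phi$, and let $X_0,X_1,\dots,X_K$ be the corresponding parts of $H,L_1,\dots,L_K$. The operator $X_0$ is Hermitian, and (P1) and (P2) hold for $\phi$ and the $X_k$. Let $\mathfrak a$ be the complex Lie algebra generated by the $X_k$. Its joint kernel is $\mathbb C\phi$.

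*Case 1: $\mathfrak a$ is solvable.* By Lie's theorem, each $\pi_j(\mathfrak a)$ has a common eigenvector. Rotate it to the spin-down vector. Then
$$X_k=c_k+\sum_j\alpha_{kj}M_j+S^-(\beta_k),\qquad \beta_0=0 .$$
If all $\alpha_{kj}$ vanish, then all $c_k$ vanish, and (P1) shows that $\phi$ is the vacuum. Being prime, it is the vacuum of one spin, and (c) holds.

Otherwise, let $\alpha=(\alpha_0,\dots,\alpha_K)$ be a nonzero column of the matrix $(\alpha_{kj})$. Let $B$ be the set of indices $j$ whose column equals $\alpha$. Choose $r_0,\dots,r_K$ so that $a_j=\sum_kr_k\alpha_{kj}$ equals $1$ exactly for $j\in B$. Put
$$X=\sum_kr_kX_k,\qquad h=\sum_kr_k\beta_k,\qquad R=\sum_{j\in B}(M_j+h_jS_j^-).$$
The commutator $[X_k,X]\in\mathfrak a$ is a combination of the $S_j^-$, and $[S_j^-,X]=a_jS_j^-$. Hence $X$ separates the part of this commutator that acts on $B$:
$$[X_k,R]=\sum_{j\in B}(\beta_{kj}-\alpha_kh_j)S_j^-\in\mathfrak a .$$
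It follows that $X_kR\phi=0$ for all $k$. By (P1), $R\phi=m\phi$, where $m$ is a nonnegative integer. Therefore $\phi$ is annihilated by
$$Y_k=\alpha_k(R-m)+[X_k,R]$$
and by $X_k-Y_k$. The former operators act on $B$, and the latter act outside $B$. Their joint kernel is a tensor product, and it equals $\mathbb C\phi$. Since $\phi$ is prime, $B$ contains all its spins, and
$$X_k=\alpha_k(M-m)+S^-(\beta_k)=\alpha_kD(h)+S^-(\beta_k-\alpha_kh). \tag{5}$$

Let $U$ be the span of the vectors $\beta_k-\alpha_kh$. Since $D(h)=X$, the $X_k$ span the same space as the operators $D(w)$, $w\in h+U$. For every such $w$, the solution space of (4) is $\mathbb C\phi$. Also $U+\mathbb Cw\subseteq\operatorname{span}\{\beta_1,\dots,\beta_K\}$.

It remains to find a regular $w\in h+U$. If $w_j$ vanishes on $h+U$, then $M_j$ violates (P2). Suppose that $|w_i|=|w_j|$ on $h+U$ for some $i\ne j$. The holomorphic function $w_i/w_j$ then has constant modulus, so it is a constant phase. After rotating spin $i$ about the $z$ axis, we have $w_i=w_j$ on $h+U$. Then $\mathbf S_i\cdot\mathbf S_j$ violates (P2). Thus the real polynomial
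$$\prod_j|w_j|^2\prod_{i<j}\big(|w_i|^2-|w_j|^2\big) \tag{6}$$
is not identically zero on $h+U$, and $\phi$ is $K$-rigid.

Suppose now that $p=1$ and that (a) and (c) both fail. Then $D(w)\psi=0$ forces $M\psi=m\psi$, with $m\ge1$. By (5), $H$ and all $L_k$ map $\mathcal F_m$ into $\mathcal F_{m-1}\subseteq\psi^\perp$. Each $L_k^\dagger$ maps $\mathcal F_{m-1}$ into $\mathcal F_m\cap\psi^\perp$. So $\mathcal F_m\cap\psi^\perp$ is a trap, a contradiction.

*Case 2: $\mathfrak a$ is not solvable.* All automorphisms of $\mathfrak{sl}_2(\mathbb C)$ are inner. By Lemma 5, we therefore have $\pi_j=g_j\pi_1g_j^{-1}$ with $g_j\in SL_2(\mathbb C)$. The matrices $g_j^\dagger g_j$ are pairwise distinct. Otherwise a rotation makes $g_i=g_j$, and $\mathbf S_i\cdot\mathbf S_j$ violates (P2).

Choose a basis $v',v$ of $\mathbb C^2$ with determinant one such that the numbers $u_j=\|g_jv\|^2$ are distinct. If $X_0\ne0$, we take eigenvectors of $\pi_1(X_0)$. This choice is allowed: every $\pi_j(X_0)$ is Hermitian, so the form $g_j^\dagger g_j$ equals $\operatorname{diag}[u_j^{-1},u_j]$ in that basis.

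Rotate each $g_jv$ to a positive multiple of the spin-down vector. The matrix sending $v'\mapsto v$, $v\mapsto0$ then corresponds to $S^-(u)\in\mathfrak a$. The matrix sending $v'\mapsto v'/2$, $v\mapsto-v/2$ corresponds to some $D(h)\in\mathfrak a$, with $m=\sum_js_j$. Here $m$ is an integer because $D(h)\phi=0$, and $h=0$ if $X_0\ne0$.

A lowest-weight vector of weight zero is annihilated by all of $\mathfrak{sl}_2(\mathbb C)$. So the joint kernel of $D(h)$ and $S^-(u)$ is $\mathbb C\phi$. Take $U=\mathbb Cu$ and $w=h+tu$, which is regular for large $t$. If $X_0\ne0$, then $\dim(U+\mathbb Cw)=1$. If $X_0=0$, then $K\ge2$, because $\mathfrak a$ is not abelian. In both cases $\phi$ is $K$-rigid.

If $\phi$ is an eigenvector of $M$, it lies in the joint kernel of $M-m$ and $S^-(u)$. This kernel is the line $T(h)^{-1}\mathbb C\phi$. Then $(m,u,\mathbb Cu)$ is a presentation satisfying (b). This proves the necessity.

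**Sufficiency.** Let $(m_b,w_b,U_b)$ be a presentation of $\phi_b$. Write $D_b=D(w_b)$, and let $M^{(b)}$ be the excitation number of this group of spins. Choose $u_{b,2},\dots,u_{b,K}\in U_b$ which, together with $w_b$, span $U_b+\mathbb Cw_b$. Choose real numbers $t_1,\dots,t_p$ that are linearly independent over $\mathbb Q$. Define
$$L_1=\sum_bt_bD_b,\qquad L_k=\epsilon\sum_bS^-(u_{b,k})\quad(2\le k\le K),\qquad H=\epsilon\sum_{b:\,w_b\in U_b}\big(M^{(b)}-m_b\big). \tag{7}$$
This system satisfies ①, ② and (3). We show that it generates $\psi$ for all but finitely many real $\epsilon$, in case (i) and in case (ii)(a).

By Lemma 1(ii), generation is equivalent to the nonvanishing of some minor of a matrix that is polynomial in $\epsilon$. It is therefore enough to find one suitable $\epsilon$. Suppose instead that there is a trap $\mathcal W_\epsilon$ for every $\epsilon>0$.

The eigenvalues of $L_1$ determine those of the commuting diagonalizable operators $D_b$. So each $D_b$ is a polynomial in $L_1$, and $\ker L_1=\bigcap_b\ker D_b$.

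We claim that $\mathcal W_\epsilon\not\subseteq\ker L_1$. Otherwise $\mathcal W_\epsilon$ is annihilated by every $D_b$ and by $[L_k,D_b]=\epsilon S^-(u_{b,k})$, $k\ge2$. Then all $L_k$ vanish on $\mathcal W_\epsilon$, so it is invariant under $H$. For $w_b\in U_b$, it is thus also annihilated by $[D_b,H]=\epsilon S^-(w_b)$. By (4), $\mathcal W_\epsilon\subseteq\mathbb C\psi$, which is impossible.

Take a sequence $\epsilon\to0$ along which the traps have constant dimension and converge to a subspace $\mathcal W\subseteq\psi^\perp$. The limit is invariant under $L_1$, $L_1^\dagger L_1$ and the operators $\sum_bS^-(u_{b,k})$. Each trap contains a unit eigenvector of the fixed operator $L_1$ with nonzero eigenvalue, and hence so does $\mathcal W$.

*Case (i).* Let $\mathcal A$ be the algebra of operators that preserve $\mathcal W$. Let $\Pi$ be the projection onto the range of $L_1$ along its kernel, and define $\Pi_b$ from $D_b$ in the same way. Then $D_b,\Pi_b\in\mathcal A$ and $\Pi\Pi_b=\Pi_b$. Since $\Pi$ is a polynomial in $L_1$ without constant term, we also have $L_1^\dagger\Pi\in\mathcal A$.

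Fix distinct factors $b$ and $c$, and apply Lemma 3 to $D_b$. The operator $D_b$ separates the terms $T_bE_bT_b^{-1}\Pi_c$ and $T_bF_bT_b^{-1}\Pi_c$ of $L_1^\dagger\Pi_c\in\mathcal A$. The projection $\Pi_c$ acts on different spins from $E_b$ and $F_b$. Lemma 3 therefore gives $A\Pi_c\in\mathcal A$ for every operator $A$ on the group $b$. Taking products over $b\ne c$, we obtain
$$A\Pi_c\in\mathcal A\quad\text{for every }c\text{ and every }A\text{ acting outside the group }c. \tag{8}$$

Choose $c$ with $\Pi_c\mathcal W\ne0$. By (8), there is a vector $\xi\ne0$ of the group $c$ such that $\mathcal W$ contains the product of $\xi$ with any vector of the other spins. Choose $b\ne c$ and put $\eta=D_bD_b^\dagger\phi_b$. Then $\Pi_b\eta=\eta$, and $\langle\phi_b|\eta\rangle\ne0$ by Lemma 3. Apply (8), with $b$ in place of $c$, to the vector
$$\xi\otimes\eta\otimes\bigotimes_{d\ne b,c}\phi_d\in\mathcal W .$$
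This allows us to replace $\xi$ by $\phi_c$. The resulting vector of $\mathcal W$ is not orthogonal to $\psi$, a contradiction.

*Case (ii)(a).* Here $w\notin U$, so $\mathcal W$ is invariant under $D$, $D^\dagger D$ and all $S^-(u)$, $u\in U$. By Lemma 4, $D$ has no negative eigenvalue on $\mathcal W$. Each $S^-(u)$ lowers the eigenvalue of $D$ by one, so it annihilates $\mathcal W\cap\ker D$. By (4), this intersection is zero. Hence $D\mathcal W=\mathcal W$ and $D^\dagger\mathcal W\subseteq\mathcal W$, contrary to Lemma 3.

*Case (ii)(b).* We use a different system. Rescale $w$ so that all $|w_j|>1$, and put $J=\sum_jw_j^{-1}S_j^+$. The operators $S^-(w)$, $J$ and $M-m$ span a Lie algebra $\mathfrak s\cong\mathfrak{sl}_2(\mathbb C)$ with joint kernel $\mathbb C\psi$. In particular, $N\ge2$. By Lemma 5, $\mathfrak s$ contains every collective operator that annihilates $\psi$. Since the $|w_j|$ are distinct, its Hermitian elements are the real multiples of $M-m$.

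Take one channel, with
$$L=\tfrac12\big(S^-(w)+J\big),\qquad H=\epsilon(M-m).$$
Each $\pi_j(L)$ has eigenvalues $\pm\frac12$. For either sign, a local rotation therefore brings $\pm L$ to the form $D(w')$. Comparing Hilbert–Schmidt norms of the matrices $\pi_j(L)$ gives $|w_j'|=\frac12(|w_j|-|w_j|^{-1})$, so $w'$ is regular.

A trap inside $\ker L$ would be invariant under $H$. It would then be annihilated by $L$ and $[H,L]$, hence by $\mathfrak s$, which is impossible. If traps exist for all $\epsilon>0$, we obtain as before a limit $\mathcal W\subseteq\psi^\perp$. It is invariant under $L$ and $L^\dagger L$, and one of $\pm L$ has a negative eigenvalue on it.

Lemma 4 gives $M'\psi=m\psi$, where $M'$ is the excitation number in the rotated axes. Thus $M'-m$ is a multiple of $M-m$, and the rotated $z$ axes agree with the original ones up to sign. Then $\pi_j(L)$ is triangular in the original basis. But both of its off-diagonal entries are nonzero, a contradiction.

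*Case (ii)(c).* The state is the vacuum of one spin. It is generated by $H=0$ and $L=S^-$. This completes the proof. ∎

Next we construct rigid states on arbitrarily many spins. Let all $n$ spins have length $s$, and put $a=2s$. Identify the normalized state of spin $j$ with $k$ excitations with $\binom ak^{1/2}x_j^k$. States then become polynomials of degree at most $a$ in each $x_j$, and $S_j^-=\partial/\partial x_j$.

Let $z_1,\dots,z_n\in\mathbb C$ be distinct, let $\chi_1,\dots,\chi_n\in\mathbb C$ be nonzero, and put $P(z)=\prod_j(z-z_j)$. Define
$$\Phi=\Bigg(\sum_{\substack{I\subseteq\{1,\dots,n\}\\ |I|=q}}\ \prod_{\substack{i,j\in I\\ i<j}}(z_i-z_j)^2\prod_{j\in I}\chi_jx_j\Bigg)^{2s}. \tag{9}$$
For $s=\frac12$, this is the *lattice Laughlin state* of $q$ bosons. Suitable weights $\chi_j$ give wave functions of the Kalmeyer–Laughlin form [11] and of the conformal field theory form [12]. For $s\ge1$, it is the symmetrized product of $2s$ such states [14]. This is the lattice Moore–Read state for $s=1$ and the lattice Read–Rezayi state of level $2s$ in general.

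For $1\le K<n$, define the $K$-dimensional space
$$U_K=\left\{\left(\frac{g(z_j)}{\chi_jP'(z_j)}\right)_{j=1}^n\ :\ g\text{ is a polynomial of degree less than }K\right\}.$$
Rescaling the variables $x_j$ reduces the equations $S^-(u)f=0$, $u\in U_K$, to the case $\chi_j=1$.

**Lemma 6.** Let $\chi_j=1$, $m\ge1$ and $r=n-K-1$. The formula
$$f(x)=\sum_{j_1,\dots,j_m}\Psi(z_{j_1},\dots,z_{j_m})\,x_{j_1}\cdots x_{j_m}$$
is a linear bijection between the following two spaces:

- the vectors $f$ with $m$ excitations that are annihilated by all $S^-(u)$, $u\in U_K$;
- the symmetric polynomials $\Psi(\zeta_1,\dots,\zeta_m)$ of degree at most $r$ in each variable that vanish whenever $a+1$ arguments equal the same $z_j$.

For such a polynomial $\Psi\ne0$, let $c\le m$ be the largest integer for which
$$\Psi_c(\zeta,\eta)=\Psi(\underbrace{\zeta,\dots,\zeta}_{c},\eta_1,\dots,\eta_{m-c})$$
is not identically zero. Then $\Psi_c$ is divisible by $\prod_i(\zeta-\eta_i)^2$, and
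$$2(m-c)+n\max(c-a,0)\le cr. \tag{10}$$

*Proof.* We have $\sum_jg(z_j)/P'(z_j)=0$ whenever $\deg g\le n-2$. By a dimension count, $U_K$ is therefore the joint kernel of the linear forms $y_k=\sum_jz_j^kx_j$, $0\le k\le r$. A polynomial is annihilated by all $S^-(u)$ exactly when it is a polynomial in $y_0,\dots,y_r$. The homogeneous ones of degree $m$ correspond to the symmetric $\Psi$ of degree at most $r$ in each variable.

The degree of $f$ in $x_j$ is at most $a$ exactly when $\Psi$ vanishes with $a+1$ arguments equal to $z_j$ and the others in $\{z_1,\dots,z_n\}$. Since $r<n$, the other arguments may then be arbitrary. This proves the bijection.

If $c<m$, then $\Psi$ vanishes when $c+1$ arguments coincide. At such points, the corresponding $c+1$ partial derivatives are equal by symmetry and have zero sum. Hence each vanishes, and $(\zeta-\eta_i)^2$ divides $\Psi_c$.

If $c>a$, expand $\Psi$ in powers of $\zeta_1-z_j,\dots,\zeta_c-z_j$. Every monomial omits at most $a$ of these variables, so $(\zeta-z_j)^{c-a}$ divides $\Psi_c$. Comparing degrees in $\zeta$ gives (10). ∎

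**Theorem 2.** Let $q\ge1$, $n\ge2q+1$ and $K=n-2q+1$. For every spin length $s$, all distinct $z_j$ and all nonzero $\chi_j$, the state (9) is prime and $K$-rigid. Its product with the vacuum of one additional qubit can be generated under ① and ②. In particular, two channels suffice when $n=2q+1$.

*Proof.* We first show that $\Phi$ is the only state with $m=aq$ excitations that is annihilated by all $S^-(u)$, $u\in U_K$. For this we may take $\chi_j=1$. Here $r=2q-2$.

The polynomial $\prod_{i<j\le q}(\zeta_i-\zeta_j)^2$ has degree $r$ in each variable. By Lemma 6, the sum in (9) is annihilated by the derivations $S^-(u)$. Hence so is $\Phi$.

Let $\mathcal R_q$ be the space of polynomials $\Psi$ in Lemma 6 for $m=aq$ and $r=2q-2$. For nonzero $\Psi\in\mathcal R_q$, inequality (10) reads
$$n\max(c-a,0)\le2q(c-a).$$
Since $n>2q$, this forces $c=a$. Thus $\Psi$ vanishes whenever $a+1$ arguments coincide, and the degree bound in $\zeta$ gives
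$$\Psi_a(\zeta,\eta)=\Psi'(\eta)\prod_i(\zeta-\eta_i)^2,\qquad\Psi'\ne0 .$$
For $q\ge2$, the polynomial $\Psi'$ is symmetric and has degree at most $2q-4$ in each variable. It also vanishes whenever $a+1$ arguments coincide. So $\Psi\mapsto\Psi'$ is an injective linear map from $\mathcal R_q$ to $\mathcal R_{q-1}$. Since $\mathcal R_1$ consists of constants, $\dim\mathcal R_q\le1$.

Now return to general $\chi_j$. Since $K\ge2$, for any $i\ne j$ there is $u\in U_K$ with $u_i=0\ne u_j$. Hence (6) is not identically zero on $U_K$, and $U_K$ contains a regular vector $w$. Then $(aq,w,U_K)$ is a presentation of $\Phi$.

If $\Phi$ factorized over a nonempty proper subset $B$ and its complement, it would be homogeneous in the variables of $B$. However, it contains $\prod_{j\in I}x_j^a$ for every $q$-element set $I$, and $|I\cap B|$ is not constant. So $\Phi$ is prime. Theorem 1(i) gives the remaining assertion. ∎

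For qubits, there are no other large 2-rigid factors. This gives a complete list for one and two channels.

**Theorem 3.** Let $\psi$ be a pure state of $N$ qubits.

(i) The state can be generated under ① and ② with $K=1$ if and only if each prime factor is a one-qubit state or a two-qubit state that is not maximally entangled.

(ii) It can be generated under ① and ② with $K=2$ if and only if both of the following hold:

- each prime factor is as in (i) or is, up to local unitaries, a lattice Laughlin state (9) with $n=2q+1\ge3$;
- $\psi$ does not consist of a single Laughlin factor.

*Proof.* Every one-qubit state has a presentation satisfying (c). A two-qubit prime state that is not maximally entangled can be rotated to $\mu x_2-\nu x_1$ with $\mu>\nu>0$. With $w=(\mu,\nu)$, the presentation $(1,w,\mathbb Cw)$ satisfies (b). All these states are 1-rigid.

The collective operators that annihilate the singlet are the combinations of the total spin components. Hence, if $D(w)$ annihilates a maximally entangled pair, its images under $\pi_1$ and $\pi_2$ are unitarily equivalent. This forces $|w_1|=|w_2|$, so such a pair is never rigid.

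Now let $\phi$ be a prime 2-rigid state of $n\ge3$ qubits, with any presentation $(m,w,U)$. Put $f=T(w)^{-1}\phi$. Since $T(w)$ is a product of invertible one-qubit operators, $f$ is prime, so $m\ge1$. It is the only state with $m$ excitations that is annihilated by all $S^-(u)$, $u\in U$.

No coordinate $u_j$ vanishes identically on $U$. Otherwise $f$ would be an eigenvector of $M_j$, and qubit $j$ would factor out.

Group the qubits into classes whose coordinates are proportional on $U$. For the moment, rescale the variables so that the coordinates within a class are equal. Exchanging two qubits of one class then sends $f$ to $\pm f$. The minus sign would give a factor $x_i-x_j$, contrary to primality. So $f$ is symmetric within each class.

Fix a class $C$, and let $f_k$ be the part of $f$ of degree $k$ in its variables. It is the $k$th elementary symmetric polynomial in these variables times a polynomial in the others. Choose $u\in U$ equal to $1$ on $C$. For the least $k$ with $f_k\ne0$, the equation $S^-(u)f=0$ gives $\sum_{j\in C}\partial f_k/\partial x_j=0$. This forces $k=0$.

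Thus $f_0\ne0$. Since $m\ge1$, the class $C$ does not contain all qubits. It follows that $\dim U=2$, and hence $w\in U$.

Choose a nonzero $u'\in U$ that vanishes on $C$. All its other entries are nonzero, and $S^-(u')f_0=0$. After rescaling, $f_0$ is a lowest-weight vector for the total spin of $n-|C|$ qubits. It has $m$ excitations, so
$$n\ge2m+|C|. \tag{11}$$

Any plane in $\mathbb C^n$ whose coordinates are nonzero and pairwise non-proportional has the form $U_2$. Indeed, take a basis $v,v'$ with all $v_j\ne0$, and set $z_j=v_j'/v_j$ and $\chi_j=1/(v_jP'(z_j))$. Such planes are dense among all planes.

Suppose that $n\ge2m+2$. For each such plane, Lemma 6 with $r=n-3\ge2m-1$ gives the two independent solutions
$$\prod_{i<j}(\zeta_i-\zeta_j)^2,\qquad \zeta_1\cdots\zeta_m\prod_{i<j}(\zeta_i-\zeta_j)^2 .$$
The dimension of a kernel cannot decrease in a limit. So $U$ also admits two independent solutions, a contradiction.

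By (11), $n=2m+1$ and all classes are singletons. Hence $U$ has the form $U_2$. By the uniqueness in the proof of Theorem 2, $\phi=f$ is a Laughlin state with $q=m$. Conversely, all these states are prime and 2-rigid.

Finally, every presentation of $\phi$ with $K=2$ has $\dim U=2$, $w\in U$ and $m\ge1$. So $\phi$ is not 1-rigid, and none of (a)–(c) holds. Both assertions now follow from Theorem 1. ∎

**Remark 1.** The obstruction for a maximally entangled pair is known [8, 18]. The obstruction for a single Laughlin factor is the trap $\mathcal F_m\cap\psi^\perp$. The additional qubit removes this trap, although it ends in its vacuum and is uncorrelated with the other spins. We call it a *spectator*. Thus a product state may be generated with two channels even though one of its factors cannot be generated with two channels on its own.

**Remark 2.** Theorem 2 has no analogue for the exact generation of pure Gaussian states. In the proof of [4, Theorem 1], the graph matrix is block diagonal, and this step does not depend on $K$. On each block, the matrix $Q$ of that paper is diagonalizable with at most two eigenvalues. With $K$ channels, the rank condition bounds each multiplicity by $K$. Hence every block contains at most $2K$ modes.

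## 5. Example

**Example 1.** Take $n=2q+1$ spins of length $s$, labelled by distinct points $z_j$, and a spectator qubit with index $0$. Choose a point $z_*$ whose distances to the $z_j$ are nonzero and distinct. For $\chi_j=1/P'(z_j)$, the space $U_2$ is spanned by $(1,\dots,1)$ and $(z_1,\dots,z_n)$. Up to a constant in $H$, the system (7) becomes
$$H=\epsilon\sum_{j=1}^nM_j,\qquad L_2=\epsilon\sum_{j=1}^nS_j^-,$$
$$L_1=\sum_{j=1}^n\big(M_j+(z_j-z_*)S_j^-\big)-2sq+\sqrt2\,\big(M_0+S_0^-\big).$$
For all but finitely many real $\epsilon$, every initial state converges to the product of $\Phi$ and the spectator vacuum. The second channel is uniform collective decay. The points $z_j$ enter only as complex coupling amplitudes in the first channel.

For instance, take five qubits with $(z_1,\dots,z_5)=(1,i,-1,-i,0)$ and $z_*=2+i$. The squared distances are $2,4,10,8,5$, and
$$\Phi\propto2x_1x_3-2x_2x_4-i(x_1-x_3)(x_2-x_4)-2(x_1-x_2+x_3-x_4)x_5 .$$
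Differentiation confirms that $\sum_jS_j^-\Phi=\sum_jz_jS_j^-\Phi=0$.

**Example 2.** For $s=\frac12$, $q=1$ and $\chi_j=1$, the state (9) is the W state $x_1+\dots+x_n$. Here $U_{n-1}=\{u:\sum_ju_j=0\}$. For $n\ge3$, Theorem 2 generates it with $n-1$ channels, one spectator and no interaction Hamiltonian. In contrast to [8], the coupling operator $L_1$ contains longitudinal terms $M_j$.

**Example 3.** Let $n=2q+1$, and consider $\Phi_\delta=e^{\delta S_1^-}\Phi$ with $\delta\ne0$. This state is prime and is not an eigenvector of $M$. It has a presentation with $U=U_2$ and $w=(\delta,0,\dots,0)+tu$, where $u\in U_2$ is regular and $t$ is large. By Theorem 1(ii)(a), three channels generate $\Phi_\delta$ without a spectator. These states approach $\Phi$ as $\delta\to0$.

Similarly, let $\chi_n\to0$ in Theorem 2 with $n=2q+1$. The normalized state tends to the half-filled state (9) on $2q$ sites, times the vacuum of the last spin. Thus two channels generate the half-filled state to any prescribed accuracy, using one extra spin and a spectator.

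## 6. Conclusion

We have characterized the pure states that non-interacting spins can reach from every initial state through $K$ channels affine in the spin components. For qubits, one channel permits only pairwise entanglement, as it does for oscillators. Two channels permit prime factors of every odd size, and those on three or more qubits are exactly the lattice Laughlin states with $q$ excitations on $2q+1$ sites. With a spectator qubit, the same construction gives the Moore–Read and Read–Rezayi states of an odd number of higher spins.

Convergence is exponential for each fixed system, but our proof gives no bound on the rate as a function of $N$. Such a bound is needed to assess the effect of additional noise, and it is the main open question. For $K\ge3$, Theorem 1 reduces the classification to the linear equations (4). An explicit list would require knowing when the corresponding graded component of a Cox–Nagata ring has dimension one.
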